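\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniform Initialization for Random Quadratic Equations:\\ Conditional Hardness up to $6.5n$ Equations\\ and an Algorithm from $7.6n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $x\in\R^n$ is determined up to sign by $m=2n-1$ generic equations $\psi_i=|\langle a_i,x\rangle|$, and phase retrieval solvers are often ranked by how close they come to this count. The count refers to all signals at once. This paper studies polynomial-time algorithms with a guarantee of the same kind: outside an exponentially unlikely set of real Gaussian designs, they work for every signal and tolerate a small constant level of arbitrary noise. Assuming the spiked Wishart conjecture of Bandeira, Kunisky and Wein, we prove that no such algorithm exists for $m\le 6.5n$. This holds even if the algorithm only has to list a vector having constant correlation with $x$. Unconditionally, a weighted orthogonality-promoting initialization produces such a list, of constant length, once $m\ge 7.6n$. Under the conjecture, the threshold for efficient uniform initialization thus lies between $6.5n$ and $7.6n$, more than three times the information limit.
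\end{abstract}

\noindent\textbf{Keywords:} Phase retrieval, uniform recovery, average-case reduction, orthogonality-promoting initialization.

\section{Introduction}

Consider the task of finding $x\in\R^n$, up to sign, from the phaseless equations
\begin{equation}
\psi_i=|\langle a_i,x\rangle|,\qquad 1\le i\le m,
\end{equation}
where the rows $a_i^\T$ of the known matrix $A$ are independent standard Gaussian vectors. Almost surely, all signals are determined by their data if and only if $m\ge 2n-1$~\cite{bce}. If $m/n$ is a constant above $2$, they are also determined stably, except with exponentially small probability~\cite{bcmn}.

Much effort has gone into approaching this limit with fast algorithms. Wang, Giannakis and Chen~\cite{staf} report that their stochastic truncated amplitude flow (STAF) succeeds from about $2.3n$ equations, and they measure this against $2n-1$. The two numbers answer different questions. In the experiments $x$ is independent of $A$, whereas $2n-1$ is the price of handling every $x$, including those chosen after $A$ is known. We ask how many equations an efficient algorithm needs under the second standard.

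\emph{Notation.} The product $\circ$ and the modulus of a vector act entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, and $A^+$ is the pseudoinverse. For a subspace $V\subset\R^m$, $P$ is the orthogonal projector onto $V$ and $P^\perp=I-P$. ``Haar'' means uniformly distributed, and ``w.h.p.'' means with probability tending to one. Dimensions are always assumed sufficiently large. Standard concentration bounds for Gaussian matrices and quadratic forms~\cite{vershynin} are used without comment.

\subsection{Prior Art}

For a signal independent of $A$, sharp results are known. Spectral methods attain constant correlation once $m/n>1/2$~\cite{mm}, and message passing attains any fixed accuracy once $m/n$ exceeds about $1.13$~\cite{csx}. With exponentially small noise, lattice reduction needs only $n+1$ equations~\cite{szb}.

For all signals at once, PhaseLift~\cite{cl} and truncated Wirtinger flow~\cite{twf} are stable for $m\ge Cn$, with an unspecified $C$ and exponentially small failure probability. The classical hardness results, such as~\cite{fmnw}, do not concern Gaussian designs above the information limit. It is known that $Ax$ can look far from Gaussian when $x$ depends on $A$~\cite{bkn}. We know of no earlier published reduction showing that such signals make Gaussian phase retrieval hard. Table~\ref{tab:cmp} summarizes the comparison.

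\begin{table}[h]
\centering
\caption{Numbers of real Gaussian equations.}\label{tab:cmp}
\begin{tabular}{l|l|l|l}
\hline
Signals & Goal & Time & Equations\\ \hline
one, fixed & accurate recovery~\cite{csx} & polynomial & about $1.13n$\\
all & stable recovery~\cite{bcmn} & unlimited & $(2+\delta)n$\\
all & stable recovery~\cite{cl,twf} & polynomial & $Cn$\\
all & initialization (this paper) & polynomial & $7.6n$ suffice\\
all & initialization (this paper) & polynomial & $6.5n$ do not, under Conjecture~\ref{conj}\\ \hline
\end{tabular}
\end{table}

\subsection{This Paper}

The main result is a reduction from detection in the negatively spiked Wishart model to noise-tolerant uniform initialization with $6.5n$ Gaussian equations. It is complemented by an algorithm for $7.6n$ equations. Both are governed by the \emph{effective support size} $\|Ax\|_1^2/\|Ax\|^2$. The algorithm works whenever this quantity is below $m-n$ by a constant factor. At $m=6.5n$, the hard signals exceed $m-n$ by less than one percent.

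Several ideas are borrowed. Hiding a sign vector by rotating a small subspace is the quiet planting of~\cite{bkw}, which~\cite{kunisky} applies to random projectors. Products of two trace-free operators are familiar from orthogonal message passing~\cite{oamp}. Proposition~\ref{prop:rare} is a second-moment estimate of the kind used for orthogonally invariant spin glasses~\cite{bs}. The new difficulty is that a reduction to phase retrieval must supply the magnitudes of a hidden vector without knowing its signs, while keeping the design close to Gaussian.

\emph{Paper outline.} Section~\ref{sec:alg} describes the algorithm and the reduction. Section~\ref{sec:main} states the results, and Sections~\ref{sec:p1} and~\ref{sec:p2} prove them. Supporting propositions are proved in the Appendix.

\section{Algorithms: Initialization and Planting}\label{sec:alg}

\subsection{Weighted Orthogonality-promoting Initialization}

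Orthogonality-promoting and null initializations~\cite{taf,cfl} look for a vector nearly orthogonal to those $a_i$ whose $\psi_i$ is small. Algorithm~\ref{alg:init} does this with weights close to $1/\psi_i$. For comparison, the optimal spectral weights for a fixed signal involve $1/\psi_i^2$~\cite{lal}. Several eigenvectors are returned, because a signal that depends on $A$ may create spurious ones.

\begin{algorithm}[h]
\caption{Weighted orthogonality-promoting initialization}\label{alg:init}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$, $\psi$, and constants $\kappa_0>0$, $k\in\mathbb N$.
\STATE Rescale $\psi$ so that $\|\psi\|^2=m$, and set $\omega_i=1/(\psi_i+\kappa_0)$.
\STATE Restrict the form $p\mapsto\sum_i\omega_ip_i^2$ to the range of $A$. Find orthonormal eigenvectors $p^1,\dots,p^k$ for its $k$ smallest eigenvalues.
\STATE \textbf{Output:} $A^\T p^j/\|A^\T p^j\|$ for $1\le j\le k$.
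\end{algorithmic}
\end{algorithm}

\subsection{Planting a Signal with Known Magnitudes}

Let $m=6.5n$, $\gamma=n/m=2/13$, and $b=\sqrt{(1-\gamma)/\gamma}=\sqrt{5.5}$. The reduction receives a subspace $U\subset\R^m$ of dimension $r=\lceil\delta m\rceil$ that passes close to an unknown $s\in\{\pm1\}^m$.

It uses constants $\zeta\in[1/2,1)$, $\nu=\sqrt{1-\zeta^2}$ and $\kappa>0$. It also uses a finite-valued function $q$ that approximates the identity and has mean $0$ and variance $1$ under $\mathcal N(0,1)$. Draw $w\sim\mathcal N(0,I_m)$, and put $g=q(w)$ entrywise and $G={\rm diag}(g)$. For an $n$-dimensional subspace $V$, define
\begin{equation}
J=bP-b^{-1}P^\perp,\qquad K=I-\zeta JG,\qquad X(V)=(\nu^{-2}K^\T K+\kappa I)^{-1}.
\end{equation}
Note that $\tr J=0$ and $\tr J^2=m$. With $y=\mathbf 1+\zeta g/b$, one has the identity
\begin{equation}\label{eq:key}
P^\perp Ks=P^\perp(y\circ s).
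\end{equation}
So if $Ks$ is small, then $y\circ s$ nearly lies in $V$, and its magnitudes $|y|$ are known without knowing $s$.

Vectors drawn from $\mathcal N(0,X(V))$ are nearly annihilated by $K$ when $\nu$ is small. Algorithm~\ref{alg:red} moves $r$ such vectors close to $U$ by a rotation that commutes with $G$. Call the level sets of $g$ \emph{blocks}. Let $m_l$ be the size of block $l$, and let $M_l$ denote the rows of a matrix $M$ in that block.

\begin{algorithm}[h]
\caption{From a subspace to a system of quadratic equations}\label{alg:red}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $U$. Draw $w$, and form $g$ and $y$.
\STATE Draw a Haar $n$-dimensional subspace $V_0$ and a Gaussian $\Xi\in\R^{m\times r}$. Set $\Sigma=X(V_0)^{1/2}\Xi$.
\STATE Let $H\in\R^{m\times r}$ be $\sqrt m$ times a Haar orthonormal basis of $U$.
\STATE For each block, draw an orthogonal $O_l$ uniformly subject to
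\[O_l\Sigma_l(\Sigma_l^\T\Sigma_l)^{-1/2}=H_l(H_l^\T H_l)^{-1/2}.\]
Set $O=\bigoplus_lO_l$ (or $O=I$ if some $m_l<r$), and $V=OV_0$.
\STATE Set $A=Q(W^\T W)^{1/2}$, with $Q$ a Haar orthonormal basis of $V$ and $W\in\R^{m\times n}$ a fresh Gaussian matrix.
\STATE \textbf{Output:} $A$ and $\psi=|y|$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

As in~\cite{bkw,kunisky}, reductions are described in exact real arithmetic, with Gaussian sampling and matrix decompositions available in polynomial time.

\begin{definition}\label{def}
A randomized algorithm mapping $(A,\psi)$ to a list of unit vectors is a \emph{uniform initializer} for $m(n)$ equations if there are constants $\tau,\epsilon,c>0$ and sets $\mathcal G_n\subset\R^{m(n)\times n}$ of Gaussian measure at least $1-e^{-cn}$ with the following property. For every $A\in\mathcal G_n$, every $x\ne0$, and every $\psi\ge0$ with
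\begin{equation}\label{eq:noise}
\big\|\psi-|Ax|\big\|\le\tau\sqrt n\,\|x\|,
\end{equation}
the list contains, with probability at least $\epsilon$, a vector $z$ with $|\langle z,x\rangle|\ge\epsilon\|x\|$.
\end{definition}

The three constants may be arbitrarily small. In particular, any solver that comes within $\|x\|/2$ of $\pm x$ under these conditions gives a uniform initializer.

The hardness assumption is a special case of the conjecture of~\cite{bkw}, as stated in~\cite[Conjecture 1.6]{kunisky}.

\begin{conjecture}\label{conj}
Fix $\delta,\theta\in(0,1)$, and let $s$ be uniform on $\{\pm1\}^m$. No randomized polynomial-time test distinguishes, with error probabilities tending to zero, $\lceil(1-\delta)m\rceil$ independent samples of $\mathcal N(0,I_m)$ from the same number of samples of $\mathcal N(0,I_m-(1-\theta^2)ss^\T/m)$.
\end{conjecture}

The conjecture is unproved. It is supported by low-degree lower bounds~\cite{bkw}.

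\begin{theorem}[\textbf{Hardness}]\label{thm:hard}
Assume Conjecture~\ref{conj}. If $m(n)\le6.5n$, then there is no polynomial-time uniform initializer for $m(n)$ equations.
\end{theorem}

\begin{theorem}[\textbf{Initialization}]\label{thm:easy}
Fix $\alpha>1$ and $\eta\in(0,1)$, and let $m=\lceil\alpha n\rceil$. There are constants $\kappa_0,k,\tau,\epsilon,c>0$ such that the following holds with probability at least $1-e^{-cn}$. For every $x\neq0$ with
\begin{equation}\label{eq:flat}
\|Ax\|_1^2\le(1-\eta)(m-n)\|Ax\|^2
\end{equation}
and every $\psi\ge0$ satisfying~\eqref{eq:noise}, some output $z$ of Algorithm~\ref{alg:init} has $|\langle z,x\rangle|\ge\epsilon\|x\|$.

If $\alpha\ge7.6$ and $\eta$ is small enough, then~\eqref{eq:flat} holds for all $x$, again except with exponentially small probability. Algorithm~\ref{alg:init} is then a uniform initializer.
\end{theorem}

Theorem~\ref{thm:hard} is consistent with the experiments of~\cite{staf}. It says that, under the conjecture, the figure $2.3n$ cannot become a guarantee of the type in Definition~\ref{def}, for STAF or for any other polynomial-time method.

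The proof also shows that~\eqref{eq:flat} is nearly the right criterion. For $m=\lfloor6.5n\rfloor$, hardness persists when the algorithm is promised that
\begin{equation}\label{eq:promise}
\|Ax\|_1^2\le1.01\,(m-n)\|Ax\|^2 .
\end{equation}

Both proofs use the following function, with $\gamma=n/m$:
\begin{equation}
h(t)=\frac\gamma2\log\frac\gamma t+\frac{1-\gamma}2\log\frac{1-\gamma}{1-t}.
\end{equation}
It is strictly convex and vanishes at $t=\gamma$. For a Haar subspace $V$ and a fixed sign vector $s$, put $t(s,V)=\|Ps\|^2/m$. The Chernoff bound for random projections~\cite{dg} states that, for every interval $\mathcal I$,
\begin{equation}\label{eq:chernoff}
\Prob\big(t(s,V)\in\mathcal I\big)\le\exp\big(-m\inf\nolimits_{\mathcal I}h\big).
\end{equation}

\section{Proof for Theorem~\ref{thm:hard}}\label{sec:p1}

Here $\gamma=2/13$. Let $t_0=\gamma\nu^2+(1-\gamma)\zeta^2$, which lies in $(\gamma,1-\gamma)$. Let $f$ be the tangent line to $h$ at $t_0$:
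\begin{equation}\label{eq:f}
f(t)=h(t_0)+\frac12\Big[1-\frac{\gamma t}{t_0}-\frac{(1-\gamma)(1-t)}{1-t_0}\Big].
\end{equation}
Under the \emph{planted law} $\Prob$, the input $U$ of Algorithm~\ref{alg:red} is the orthogonal complement of $m-r$ spiked samples from Conjecture~\ref{conj}. Under the \emph{reference law} $\Prob_0$, it is Haar and independent of $s$.

The first proposition compares the output of the reduction with an explicit tilt of the Haar measure.

\begin{proposition}[\textbf{Law of the planted subspace}]\label{prop:law}
Under $\Prob_0$, $V$ is Haar and independent of $s$. Given $\zeta$ and $\eta\in(0,1/4)$, and any $q$ close enough to the identity in Gaussian mean square, there are $\kappa,\delta,\theta$ and an event $\mathcal T$ with $\Prob(\mathcal T)\to1$ such that:
\begin{enumerate}
\item[(i)] $\|P^\perp(y\circ s)\|\le3\nu\sqrt m$ on $\mathcal T$;
\item[(ii)] for every measurable set $\mathcal B$ of subspaces,
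\[\Prob(\mathcal T,\ V\in\mathcal B)\le e^{10\eta m}\,\E_0\big[\mathbf 1_{\mathcal B}(V)\,e^{mf(t(s,V))}\big].\]
\end{enumerate}
The same holds if $\theta$ is replaced by $\theta+o(1)$.
\end{proposition}

The second says that this tilt gives little mass to exponentially rare sets. It is where the number $6.5$ enters.

\begin{proposition}[\textbf{Rare sets stay rare}]\label{prop:rare}
Given $\zeta$ and $c_1>0$, there is $c_2>0$ such that every $\mathcal B$ of Haar measure at most $e^{-c_1m}$ satisfies
$\E_0[\mathbf 1_{\mathcal B}(V)e^{mf(t(s,V))}]\le e^{-c_2m}$.
\end{proposition}

Suppose that a polynomial-time uniform initializer exists, with constants $\tau,\epsilon,c$. Merging the lists from $n$ independent runs raises its success probability to $1-o(1)$. Choose $\zeta$ so that $\nu\le\min\{1/6,\tau/24\}$. Take $c_2$ from Proposition~\ref{prop:rare} with $c_1=c/13$. Then apply Proposition~\ref{prop:law} with $\eta<\min\{1/4,c_2/10\}$.

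\emph{The instance.} We are given $\lceil(1-\delta/2)m\rceil$ samples in $\R^m$. Discarding at most $12$ coordinates changes $\theta$ by $o(1)$, so assume that $13$ divides $m$, and set $n=2m/13$. Let $U$ be the orthogonal complement of the first $m-r$ samples. At least $\delta m/2$ samples remain unused. Run Algorithm~\ref{alg:red}, and give the first $m(n)$ equations to the initializer.

\emph{The design is good.} If $V$ is Haar, then $A$ is Gaussian, by the polar decomposition. Let $\mathcal B$ be the set of $V$ given which the first $m(n)$ rows of $A$ fall outside $\mathcal G_n$ with probability above $e^{-cn/2}$. By Markov's inequality, $\mathcal B$ has Haar measure at most $e^{-cn/2}=e^{-c_1m}$. The two propositions give $\Prob(V\in\mathcal B)\to0$. The law of $A$ given $V$ is the same under $\Prob$ and $\Prob_0$. Hence, in the spiked case, the initializer w.h.p.\ receives a matrix in $\mathcal G_n$.

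\emph{The data are admissible.} Put $x=A^+(y\circ s)$, so that $Ax=P(y\circ s)$. W.h.p., $\|y\|\ge\sqrt m$, and the singular values of $A$, being those of $W$, lie in $[\sqrt n,4\sqrt n]$. Proposition~\ref{prop:law}(i) then gives $\|Ax\|\ge\sqrt m/2$, and so $\sqrt n\|x\|\ge\sqrt m/8$. Therefore
\[
\big\|\psi-|Ax|\big\|\le\|P^\perp(y\circ s)\|\le3\nu\sqrt m\le\tau\sqrt n\|x\|.
\]
Deleting equations preserves this bound. Thus w.h.p.\ some listed $z$ has $|\langle z,x\rangle|\ge\epsilon\|x\|$.

\emph{The test.} For each listed $z$, compute $p=y\circ(A^+)^\T z$, and ignore it if $p=0$. Then $\langle p,s\rangle=\langle z,x\rangle$ and $\|p\|\le\|y\|_\infty/\sqrt n$. For the successful $z$,
\[
\frac{|\langle p,s\rangle|}{\|p\|\sqrt m}\ge\epsilon':=\frac{\epsilon}{8(1+\max|q|)}.
\]
Declare ``spiked'' if, along some $p/\|p\|$, the unused samples have empirical second moment below $1-(1-\theta^2)\epsilon'^2/2$.

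Given $s$, the unused samples are independent of the list. In the spiked case, the true variance along the successful direction is at most $1-(1-\theta^2)\epsilon'^2+o(1)$, so the test fires w.h.p. In the unspiked case, each of the polynomially many directions fires with probability $e^{-\Omega(m)}$. This contradicts Conjecture~\ref{conj} and proves the theorem. \qed

To obtain~\eqref{eq:promise}, take $\nu$ smaller and $q$ closer to the identity. By Proposition~\ref{prop:law}(i) and the law of large numbers, $\|Ax\|_1^2/((m-n)\|Ax\|^2)$ is then w.h.p.\ as close as desired to
\[
\frac{(\E|1+w_1/b|)^2}{(1-\gamma)(1+b^{-2})}=(\E|1+w_1/b|)^2<1.006 .
\]

\section{Proof for Theorem~\ref{thm:easy}}\label{sec:p2}

The range $V$ of $A$ is Haar. Write $\lambda_1(\omega)\le\lambda_2(\omega)\le\cdots$ for the eigenvalues of $\sum_i\omega_ip_i^2$ on $V$. Although $\omega$ depends on $A$, only boundedly many of them can be unusually small.

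\begin{proposition}[\textbf{Uniform spectral edge}]\label{prop:edge}
Given $\alpha>1$, $B>0$ and $\xi\in(0,1)$, there is $k$ such that, with probability at least $1-e^{-m}$, all $\omega\in(0,B]^m$ satisfy
\[
\lambda_k(\omega)\ge\frac{(1-\xi)(m-n)}{\sum_i1/\omega_i}-3\xi .
\]
\end{proposition}

Except with exponentially small probability, all singular values of $A$ are of order $\sqrt n$. Scale $x$ so that $v=Ax$ has $\|v\|^2=m$. After the rescaling in Algorithm~\ref{alg:init}, $\|\psi-|v|\|\le\tau_1\sqrt m$, where $\tau_1=O_\alpha(\tau)$.

Put $\mu=\sqrt{(1-\eta)(1-\gamma)}$. Condition~\eqref{eq:flat} reads $\|v\|_1\le\mu m$, so $\sum_i\psi_i\le(\mu+\tau_1)m$. Since $\omega_i\psi_i^2\le\psi_i$ and $\omega_i\le1/\kappa_0$, the triangle inequality gives
\[
\frac1m\sum_i\omega_iv_i^2\le\Big(\sqrt{\mu+\tau_1}+\frac{\tau_1}{\sqrt{\kappa_0}}\Big)^2 .
\]
Proposition~\ref{prop:edge} with $B=1/\kappa_0$ gives
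\[
\lambda_k(\omega)\ge\frac{(1-\xi)(1-\gamma)}{\mu+\tau_1+\kappa_0}-3\xi .
\]
Take $\xi$ and $\kappa_0$ small, and then $\tau$ small. The two bounds approach $\mu$ and $\mu/(1-\eta)$, so their ratio can be made at most $1-\eta/2$.

The form is nonnegative. Hence at least a fraction $\eta/2$ of $\|v\|^2$ lies in the span of $p^1,\dots,p^k$. For some $j$,
\[
\frac{|\langle A^\T p^j,x\rangle|}{\|A^\T p^j\|}\ge\frac{|\langle p^j,v\rangle|}{\|A\|}\ge\sqrt{\frac\eta{2k}}\,\frac{\sigma_{\min}(A)}{\|A\|}\,\|x\|.
\]
This proves the first assertion.

For the second, observe that $\max_{v\in V\setminus\{0\}}\|v\|_1^2/\|v\|^2=\max_{s\in\{\pm1\}^m}\|Ps\|^2$. By~\eqref{eq:chernoff} and a union bound, for small $\eta$ condition~\eqref{eq:flat} fails for some $x$ with probability at most $2^m\exp(-mh((1-\eta)(1-\gamma)))$. For $\gamma\le1/7.6$,
\[
h(1-\gamma)=\frac{1-2\gamma}2\log\frac{1-\gamma}\gamma\ge\frac7{19}\log6.6>0.695>\log2 .
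\]
The probability is therefore exponentially small when $\eta$ is small enough. \qed

\section{Concluding Remarks}

Under Conjecture~\ref{conj}, there is a wide range $2<m/n\le6.5$ in which Gaussian equations determine all signals stably, yet no polynomial-time uniform initializer exists. The obstruction to initialization disappears by $m/n=7.6$. It is natural to guess that the exact threshold is the ratio at which $\max_s\|Ps\|^2$ crosses $m-n$, but this is not proved here.

Theorem~\ref{thm:easy} gives constant correlation, and does not claim accurate recovery from $7.6n$ equations. Theorem~\ref{thm:hard} does not cover noiseless data, complex designs, or guarantees whose failure probability over $A$ is larger than exponentially small.

\section*{Appendix A: Proof of Proposition~\ref{prop:law}}

After $\zeta$ and $\eta$, constants are chosen in the order $q,\Delta,\kappa,\delta,\theta$. Here $\Delta$ will be the normalized distance from $s$ to $U$. Since $\|K\|\le K_0:=1+b\max|q|$, we can take $\Delta\in(0,1/4)$ so small that
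\begin{equation}\label{eq:Delta}
(1-4\Delta^2)^{-1/2}\le e^\eta,\qquad 2\Delta K_0^2\le\eta\nu^2,\qquad 2\Delta K_0\le\nu .
\end{equation}
Each $m_l/m$ converges to a positive constant. For small $\delta$, all blocks therefore have at least $r$ rows w.h.p.

\emph{Step 1: the reference law.} Under $\Prob_0$, the law of $H$ is invariant under block-diagonal orthogonal matrices. So, given $(w,V_0,\Xi)$, the matrix $O$ is Haar on that group, unless $w$ forces $O=I$. In both cases, $s$, $w$, $V$ and $\Xi'=O\Xi$ are independent, with $V$ Haar and $\Xi'$ Gaussian. Because $O$ commutes with $G$, under either law
\begin{equation}\label{eq:equiv}
X(V)=OX(V_0)O^\T,\qquad O\Sigma=X(V)^{1/2}\Xi'.
\end{equation}

\emph{Step 2: block traces and determinant.} Let $\Pi_l$ project onto block $l$. We claim that, as $m\to\infty$ and then $\kappa\to0$, in probability,
\begin{equation}\label{eq:free}
\frac1{m_l}\tr\big(\Pi_lX(V_0)\big)\to1,\qquad\frac1m\log\det X(V_0)\to2\log\nu .
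\end{equation}
Two standard facts are used.
\begin{itemize}
\item A Haar projector is asymptotically free from independent bounded diagonal matrices with a limiting joint distribution~\cite{cs}. Convergence in probability follows from concentration on the orthogonal group~\cite{meckes}.
\item If $\mathsf a,\mathsf b$ are free centered elements of a von Neumann algebra with trace $\varphi$, then $\mathsf{ab}$ has spectral radius $\varphi(\mathsf a^*\mathsf a)^{1/2}\varphi(\mathsf b^*\mathsf b)^{1/2}$~\cite{hl}.
\end{itemize}
Let $\mathsf j,\mathsf g,\pi_l$ be the limits of $J,G,\Pi_l$. Both $\mathsf j$ and $\mathsf g$ are centered with variance one. Thus $\mathsf k=1-\zeta\mathsf{jg}$ is invertible, with a norm-convergent Neumann series. By polynomial approximation at fixed $\kappa$, the two limits in~\eqref{eq:free} are
\[
\nu^2\,\varphi\big(\pi_l\,\mathsf k^{-1}(\mathsf k^{-1})^*\big)/\varphi(\pi_l)\qquad\text{and}\qquad2\log\nu-\varphi(\log\mathsf k^*\mathsf k).
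\]
For $i,i'\ge0$ one has
\[
\varphi\big(\pi_l(\mathsf{jg})^i(\mathsf{gj})^{i'}\big)=\varphi(\pi_l)\,\mathbf 1_{i=i'} .
\]
Indeed, if $i,i'\ge1$, write the central $\mathsf g^2$, and then the central $\mathsf j^2$, as $1$ plus a centered element. The centered parts contribute zero by freeness, so both exponents drop by one. If exactly one exponent is zero, freeness gives zero directly.

The first limit is therefore $\nu^2\sum_i\zeta^{2i}=1$. For the second, the Fuglede--Kadison formula gives $\varphi(\log\mathsf k^*\mathsf k)=-2\,{\rm Re}\sum_{i\ge1}\zeta^i\varphi((\mathsf{jg})^i)/i=0$. This proves~\eqref{eq:free}.

Since $\|X(V_0)\|\le1/\kappa$, concentration of quadratic forms over a net of the unit sphere of $\R^r$ gives, w.h.p.,
\begin{equation}\label{eq:Sg}
\big\|\Sigma_l^\T\Sigma_l-\tr(\Pi_lX(V_0))I\big\|=O(\sqrt\delta\,m/\kappa).
\end{equation}

\emph{Step 3: the planted input.} Let $\Gamma=I-(1-\theta^2)ss^\T/m$. Given $s$, the subspace $U$ is $\Gamma^{-1/2}$ applied to a Haar subspace. Equivalently, it is the span of $r$ samples of $\mathcal N(0,\Gamma^{-1})$. Such a span has density $(\det\Gamma)^{r/2}\det(H^\T\Gamma H/m)^{-m/2}$ with respect to Haar measure; this is the matrix angular central Gaussian law~\cite{chikuse}. With $d=\dist(s,U)/\sqrt m$, we obtain
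\begin{equation}\label{eq:dens}
\frac{d\Prob}{d\Prob_0}=\theta^r\big(1-(1-\theta^2)(1-d^2)\big)^{-m/2}\le d^{-m}.
\end{equation}

Now $\Gamma^{-1}=I+(\theta^{-2}-1)ss^\T/m$. After an orthogonal change of the $r$ columns, $U$ is the range of
\[
F=\Big[\frac{\lambda s+u_1}{\sqrt{1+\lambda^2}},\,u_2,\dots,u_r\Big].
\]
Here the $u_j$ are independent standard Gaussian vectors, and $\lambda^2=(\theta^{-2}-1)\chi_r^2/m$ is independent of them. Projecting out $u_2,\dots,u_r$ shows that, in probability,
\[
d^2\to\frac{1-\delta}{1+\delta(\theta^{-2}-1)} .
\]
For every $\delta<1/2$, choose $\theta\in(0,1)$ to make this limit $\Delta^2$.

The first column of $F_l$ has squared norm $(1+o(1))m_l$ and is independent of the others. Hence $F_l^\T F_l=m_l(I+O(\sqrt\delta))$ in spectral norm w.h.p., with a constant depending only on $q$. The matrix $H$ equals $\sqrt mF(F^\T F)^{-1/2}$ times an orthogonal matrix, so
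\begin{equation}\label{eq:Hg}
H_l^\T H_l=m_l\big(I+O(\sqrt\delta)\big).
\end{equation}

\emph{Step 4: the event $\mathcal T$.} From now on $J$ and $K$ refer to $V$. Let $\mathcal T$ be the event that:
\begin{enumerate}
\item[(a)] $|d-\Delta|\le\eta\Delta$;
\item[(b)] $\|O\Sigma-H\|\le\eta\Delta\sqrt m$ and $\|\Xi\|\le2\sqrt m$;
\item[(c)] $\det X(V)^{-1/2}\le\nu^{-m}e^{\eta m}$;
\item[(d)] $\|Ks\|^2\ge\|s-\zeta J(w\circ s)\|^2-2\eta\nu^2m$.
\end{enumerate}
Each holds w.h.p.\ under $\Prob$. Item (a) was shown in Step 3. For (b), note that
\[\|O_l\Sigma_l-H_l\|=\|(\Sigma_l^\T\Sigma_l)^{1/2}-(H_l^\T H_l)^{1/2}\|.\]
By~\eqref{eq:free}, \eqref{eq:Sg} and~\eqref{eq:Hg}, this is at most $\eta\Delta\sqrt{m_l}$ when $\kappa$ and then $\delta$ are small; now sum the squares over $l$. Item (c) follows from~\eqref{eq:equiv} and~\eqref{eq:free}. In (d), the two squared norms differ by at most an absolute constant times $\sqrt m\|g-w\|$ when $\|g\|,\|w\|\le2\sqrt m$. This fixes the accuracy required of $q$.

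On $\mathcal T$, the point of $U$ nearest to $s$ is $Hu$ for some $u$ with $1-4\Delta^2\le\|u\|^2\le1$. Then $\|O\Sigma u-s\|\le2\Delta\sqrt m$. Since $\|KX(V)^{1/2}\|\le\nu$, relations~\eqref{eq:equiv} and~\eqref{eq:Delta} give
\[\|Ks\|\le2\nu\sqrt m+2\Delta K_0\sqrt m\le3\nu\sqrt m .\]
With~\eqref{eq:key}, this proves (i).

\emph{Step 5: comparison of measures.} The shell $\{1-4\Delta^2\le\|u\|^2\le1\}\subset\R^r$ has an $\eta\Delta$-net of size at most $(3/(\eta\Delta))^r$. This is at most $e^{\eta m}$ for small $\delta$. On $\mathcal T$, some net point $u$ satisfies
\begin{equation}\label{eq:ball}
\|X(V)^{1/2}\Xi'u-s\|\le(1+3\eta)\Delta\sqrt m .
\end{equation}
Work under $\Prob_0$, and condition on $(s,w,V)$ satisfying (c) and (d). For fixed $u$, the vector $X(V)^{1/2}\Xi'u$ is $\mathcal N(0,\|u\|^2X(V))$. Its density at $\sigma$ is at most
\[(2\pi\nu^2)^{-m/2}e^{2\eta m}\exp\big(-\|K\sigma\|^2/(2\nu^2)\big).\]
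On the ball in~\eqref{eq:ball}, $\|K\sigma\|^2\ge\|Ks\|^2-4\Delta K_0^2m\ge\|Ks\|^2-2\eta\nu^2m$. The ball has volume at most $(2\pi e)^{m/2}((1+3\eta)\Delta)^m$.

On $\mathcal T$, the density~\eqref{eq:dens} is at most $((1-\eta)\Delta)^{-m}$, so the powers of $\Delta$ cancel. Sum over the net, and use (d) and $(1+3\eta)/(1-\eta)\le e^{5\eta}$. This yields
\[
\Prob(\mathcal T,\,V\in\mathcal B)\le e^{10\eta m}\,\E_0\Big[\mathbf 1_{\mathcal B}(V)\,e^{m/2}\nu^{-m}\exp\Big(-\frac{\|s-\zeta J(w\circ s)\|^2}{2\nu^2}\Big)\Big].
\]
The vector $w\circ s$ is standard Gaussian and independent of $(s,V)$. Integrating it out turns the factor after the indicator into $e^{m/2}(\det\Omega)^{-1/2}\exp(-s^\T\Omega^{-1}s/2)$, where
\[
\Omega=\nu^2I+\zeta^2J^2=\frac{t_0}\gamma P+\frac{1-t_0}{1-\gamma}P^\perp .
\]
By~\eqref{eq:f}, this equals $e^{mf(t(s,V))}$, which proves (ii). Every estimate is unaffected by an $o(1)$ change in $\theta$. \qed

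\section*{Appendix B: Proof of Proposition~\ref{prop:rare}}

Define
\[
L(\rho)=-\log(1-\rho^2),\quad I(\rho)=\tfrac12\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big],\quad D=L-2I .
\]

\begin{proposition}\label{prop:scalar}
Let $\gamma=2/13$, $t_1\in[\gamma,1-\gamma]$ and $a,a'\in(-1,1)$. Then
\[S:=\gamma L(a)+(1-\gamma)L(a')\ge D\big(t_1a+(1-t_1)a'\big).\]
\end{proposition}

\begin{proof}
We have $D(\rho)=\sum_{j\ge2}\frac{2j-2}{j(2j-1)}\rho^{2j}$. Thus $D$ is even and convex, and both $D$ and $D(\rho)/\rho^2$ increase on $(0,1)$. We may therefore assume $a,a'\ge0$.

If $a<a'$, the argument of $D$ is at most $\gamma a+(1-\gamma)a'$, and the claim follows from convexity of $L$ and $D\le L$. If $a\ge a'$, it suffices to show $S\ge D(\rho)$ for $\rho=(1-\gamma)a+\gamma a'$.

\emph{Case $\rho\le0.64$.} By Cauchy--Schwarz and $L(a)\ge a^2$,
\[\rho^2\le\Big(\frac{(1-\gamma)^2}\gamma+\frac{\gamma^2}{1-\gamma}\Big)S\le4.7\,S.\]
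On the other hand, $D(\rho)/\rho^2\le0.084/0.64^2<1/4.7$.

\emph{Case $\rho\ge0.96$.} Convexity of the square and the weighted AM--GM inequality give
\[
1-\rho^2\ge\gamma\cdot5.5(1-a^2)+(1-\gamma)\frac{1-a'^2}{5.5}\ge5.5^{2\gamma-1}e^{-S}.
\]
Hence $S\ge L(\rho)-\frac9{13}\log5.5\ge L(\rho)-1.181$. This suffices, because $2I(0.96)>1.19$.

\emph{Case $0.64\le\rho\le0.96$.} The Legendre transform of $L$ is
\[L^*(u)=\sqrt{1+u^2}-1-\log\frac{1+\sqrt{1+u^2}}2 .\]
For every $\lambda$, Fenchel's inequality gives $S\ge\lambda\rho-\Psi(\lambda)$, where
\[\Psi(\lambda)=\tfrac2{13}L^*(5.5\lambda)+\tfrac{11}{13}L^*(\lambda/5.5).\]
As $D$ is convex, a line lies above it on an interval if it does so at both endpoints. The following evaluations, rounded in the safe direction, cover the range.
\[
\begin{array}{c|c|c|c|c}
\text{interval}&\lambda&\Psi(\lambda)\le&\text{line at endpoints}\ge&D\text{ at endpoints}\le\\\hline
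{[0.64,0.78]}&1&0.530&0.110,\ 0.250&0.084,\ 0.245\\
{[0.78,0.82]}&2&1.297&0.263,\ 0.343&0.245,\ 0.335\\
{[0.82,0.85]}&3&2.117&0.343,\ 0.433&0.335,\ 0.429\\
{[0.85,0.87]}&4&2.964&0.436,\ 0.516&0.429,\ 0.510\\
{[0.87,0.90]}&5.5&4.271&0.514,\ 0.679&0.510,\ 0.672\\
{[0.90,0.93]}&8&6.512&0.688,\ 0.928&0.672,\ 0.919\\
{[0.93,0.96]}&15&13.012&0.938,\ 1.388&0.919,\ 1.356
\end{array}
\]
\end{proof}

For fixed $t_1\in(\gamma,1-\gamma)$, let $Z(V)$ be the fraction of sign vectors with $t(s,V)\ge t_1$. We claim that
\begin{equation}\label{eq:second}
\E_0Z^2\le m^{O(1)}e^{-2mh(t_1)} .
\end{equation}
Two independent sign vectors $s,s'$ have a given overlap $\rho=\langle s,s'\rangle/m$ with probability at most $e^{-mI(\rho)}$. The overlaps $\pm1$ contribute at most $2^{1-m}e^{-mh(t_1)}$. This is acceptable, since $h(t_1)\le h(1-\gamma)<\log2$.

For $|\rho|<1$, let $M$ be the $2\times2$ compression of $P$ to the orthonormal pair proportional to $s\pm s'$. Denote its diagonal entries by $t_\pm$. The matrix $M$ has the matrix beta density~\cite{muirhead}, proportional to
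\[(\det M)^{(n-3)/2}\det(I-M)^{(m-n-3)/2}.\]
By Stirling's formula, the normalizing factor is $m^{O(1)}\gamma^{-n}(1-\gamma)^{-(m-n)}$. Bound each determinant by the product of its diagonal entries, and use $20\gamma\ge3$. The density is then at most
\[m^{O(1)}\exp\big(-(m-20)[h(t_+)+h(t_-)]\big).\]

If both sign vectors are counted by $Z$, then $(1+\rho)t_++(1-\rho)t_-\ge2t_1$. By convexity, the minimum of $h(t_+)+h(t_-)$ under this constraint is attained at equality. There we may write
\[
(1\pm\rho)t_\pm=t_1(1\pm a),\qquad(1\pm\rho)(1-t_\pm)=(1-t_1)(1\pm a'),
\]
with $\rho=t_1a+(1-t_1)a'$. Substitution and Proposition~\ref{prop:scalar} give
\[
h(t_+)+h(t_-)=2h(t_1)+\tfrac12\big[S-L(\rho)\big]\ge2h(t_1)-I(\rho).
\]
Summing over the at most $m+1$ overlaps proves~\eqref{eq:second}.

Finally, fix a small $\xi>0$, put $t_1=t_0-\xi$, and split the expectation in Proposition~\ref{prop:rare} according to whether $|t-t_0|>\xi$. On that set, $h-f$ is bounded below by a positive constant. Applying~\eqref{eq:chernoff} to intervals of length at most $1/m$ shows that its contribution is $e^{-\Omega(m)}$.

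On the complement, $f(t)\le h(t_1)+C\xi$, where $C$ depends only on $\zeta$. By Cauchy--Schwarz and~\eqref{eq:second}, its contribution is at most
\[
e^{m(h(t_1)+C\xi)}\,\E_0[\mathbf 1_{\mathcal B}Z]\le m^{O(1)}e^{(C\xi-c_1/2)m}.
\]
Taking $\xi<c_1/(4C)$ completes the proof. \qed

\section*{Appendix C: Proof of Proposition~\ref{prop:edge}}

Round each $\omega_i$ up to a multiple of $\xi$. This raises every eigenvalue by at most $\xi$, and does not increase $\sum_i1/\omega_i$. So it suffices to prove the bound with $2\xi$ in place of $3\xi$ for the at most $(B/\xi+1)^m$ rounded vectors.

Fix one of them, and put $\lambda=(1-\xi)(m-n)/\sum_i1/\omega_i$, so that $\lambda\le B+1$. Let $\mathcal S$ be the set of unit vectors $p$ with $\sum_i\omega_ip_i^2\le\lambda$. If it is nonempty, Cauchy--Schwarz gives, for a standard Gaussian $u$,
\[
\Big(\E\sup_{p\in\mathcal S}\langle u,p\rangle\Big)^2\le\lambda\,\E\sum_iu_i^2/\omega_i=(1-\xi)(m-n).
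\]
Gordon's escape theorem~\cite{gordon} states that a Haar subspace of codimension $m-n$ meets a closed subset of the sphere obeying this bound with probability $O(e^{-c\xi^2(m-n)})$. Hence $\E\lambda_1(\omega)\ge\lambda-\xi$, uniformly over the rounded vectors.

Write $V=O\R^n$ with $O$ Haar on $SO(m)$. The sum $\lambda_1+\dots+\lambda_k$ is the minimum of $\tr(F^\T O^\T{\rm diag}(\omega)OF)$ over orthonormal $k$-frames $F$ in $\R^n$. It is therefore $2(B+1)\sqrt k$-Lipschitz in $O$ for the Frobenius norm. Its mean is at least $k(\lambda-\xi)$.

A $1$-Lipschitz function on $SO(m)$ falls $t$ below its mean with probability at most $e^{-cmt^2}$~\cite{meckes}. Consequently,
\[
\Prob\big(\lambda_k(\omega)<\lambda-2\xi\big)\le\exp\Big(-\frac{c\,mk\xi^2}{4(B+1)^2}\Big).
\]
For a large constant $k$, the union bound over the rounded vectors is at most $e^{-m}$. \qed

\end{document}
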